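# On the Number of Classes Needed to Make Every Cut Point Optimal for Class-Weighted Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fayyad and Irani showed that the entropy heuristic only cuts a continuous-valued attribute at class boundaries. Their rule remains valid however the classes are weighted. We ask when no rule with this property can discard even one cut. For binary splits of $N$ examples with distinct attribute values, we prove that $\Theta(\log N)$ classes are necessary and sufficient. With $k\ge2$ classes, at least $\sqrt N/2^{O(k)}-1$ cuts are optimal for no positive class weights. With $O(\log N)$ classes, there is a training set in which each of the $N-1$ cuts is the unique optimum for some class weights. Concavity alone cannot give the first bound: if the impurity may be any concave function, $O(\log\log N/\log\log\log N)$ classes suffice for a set of at least $N$ examples.

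**Keywords.** Decision trees, information entropy minimization, discretization, boundary points, class weights, lower bounds

## 1. Introduction

Decision tree learners handle a continuous-valued attribute by sorting the examples and choosing the threshold of least class entropy. Fayyad and Irani (1992) proved that this threshold never separates two neighboring examples of the same class. They also observed that their rule saves nothing when the class changes at every example.

It is natural to ask whether a better rule would always save something. The question needs a free parameter, since otherwise a rule could simply keep the optimal cut. We use class weights, which represent priors and misclassification costs in tree induction (Breiman, et al., 1984; Ting, 2002). The boundary point rule holds for all such weights at once. We determine, up to a constant factor, how many classes it takes to defeat every rule of this kind. For $N$ examples with distinct values, we obtain:

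- a proof that some cuts can always be discarded unless there are $\Omega(\log N)$ classes,
- a training set with $O(\log N)$ classes in which no cut can be discarded, and
- a training set with exponentially fewer classes that defeats every rule based only on concavity.

Section 2 defines the criterion, and Section 3 discusses earlier work. Sections 4, 5 and 6 prove the three results.

## 2. The class-weighted criterion

Sort $N$ examples with distinct attribute values. Cut $t$, for $1\le t<N$, puts the first $t$ examples on the left. There are $k\ge2$ classes, and class $i$ has $n_i\ge1$ examples. Its *fraction* $q_i(t)$ is the proportion of these on the left. The $m$th example of class $i$ moves this fraction across the interval $[(m-1)/n_i,\,m/n_i]$, which we call the *tile* of the example.

Give class $i$ total weight $w_i$, shared equally by its examples. Let $w=\sum w_i$, and call $r(t)=\sum w_iq_i(t)/w$ the *mean*. Write $h$ for binary entropy and $D(q\|v)$ for the Kullback–Leibler divergence between Bernoulli distributions, using natural logarithms. Minimizing the weighted class entropy of the partition is equivalent to maximizing the *gain*

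$$I(t)=w\,h(r(t))-\sum_i w_ih(q_i(t))=\sum_i w_iD(q_i(t)\|r(t)).$$

Note that $I(0)=I(N)=0$.

**Definition 1:** A cut is *redundant* if it maximizes $I$ for no positive weights. It is *indispensable* if it is the unique maximizer for some positive weights.

We use the standard relations

$$\sum_i w_iD(q_i\|v)=I+wD(r\|v),\tag{1}$$

$$(\sqrt q-\sqrt v)^2\le D(q\|v)=\int_q^v\frac{z-q}{z(1-z)}\,dz\le\frac{(q-v)^2}{v(1-v)}.\tag{2}$$

All constants implied by $O(\cdot)$ are absolute.

## 3. Discussion of earlier pruning rules

The boundary point theorem was extended to other criteria and to multiway splits (Breiman, 1996; Elomaa & Rousu, 1999). Elomaa and Rousu (2002) showed that the smaller set of *segment borders* suffices, and that it is necessary for multiway splitting with strictly convex evaluation functions. When the values are distinct, segment borders and boundary points coincide.

For binary splits, concavity gives a stronger rule: keep only the vertices of the convex hull of the class count vectors. This idea appears in (Fukuda, et al., 1996) and (Mampaey, et al., 2015). Pishchagina, et al. (2023) use it for change points and count the expected number of survivors on random data.

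These works leave open how many classes the worst case requires. If individual examples may be weighted, the answer is two, because any boundary becomes optimal when nearly all weight is placed on its two neighbors. Class weights are more restrictive, and Section 6 shows that counting hull vertices does not give the answer for them.

We draw on three known ideas. Lemma 1 is an ordered counterpart of the nearest-centroid condition of Chou (1991). The proof of Theorem 1 ends by exploiting the preference for end cuts (Breiman, et al., 1984). Both constructions elaborate the familiar ruler sequence $1213121\ldots$

## 4. Few classes always leave redundant cuts

**Lemma 1.** *Suppose cut $t$ is not redundant, and examples $t$ and $t+1$ have classes $a$ and $b$. Then $q_a(t)>q_b(t)$. That is, the second tile begins before the first one ends.*

**Proof:** Take positive weights for which $t$ is optimal. The derivative of $I$ in $q_i$ has the sign of $q_i-r$. This is also the sign of $q_i$ minus the weighted mean of the other classes. Hence $q_a(t)\le r(t)$ would imply $I(t-1)>I(t)$, and $q_b(t)\ge r(t)$ would imply $I(t+1)>I(t)$. □

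In particular $a\ne b$, which is the boundary point theorem for distinct values.

**Theorem 1.** *There is an absolute constant $C$ such that every training set with $N$ distinct-valued examples, $k\ge2$ classes and $B$ redundant cuts satisfies*

$$N\le C^k(B+1)^2.$$

**Proof:** We shall find a cut around which, at most scales, each class either stands still or keeps pace with the largest class. Any weights that make this cut optimal give it a very small gain, which an end cut then beats.

Let class 1 be a largest class, and put $n=n_1\ge N/k$. We may assume $n\ge60(B+1)$.

*Choosing the cut.* For $v\in\{0,1/n,\dots,1\}$, let *block* $v$ consist of the examples of other classes that occur while $q_1=v$. Call it *spoiled* if some redundant cut has $q_1=v$.

Give an example of class $i\neq1$ the size $1/n_i+v''-v'$. Here $v'$ and $v''$ are the blocks of the previous and next examples of its class, taken as 0 and 1 when these do not exist. Let $Z_v$ be the total size in block $v$. Then $\sum_vZ_v\le3k$.

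For an unspoiled block, list $v$, then the left and right ends of each tile in turn, then $v$ again. By Lemma 1, this list rises only across tiles. Every entry is therefore within the total tile length of $v$. Consequently,

$$|q_i(s)-q_1(s)|\le Z_v\tag{3}$$

whenever the last example of class $i$ before cut $s$, or the first one after it, lies in an unspoiled block $v$.

Put $\Delta^*=1/(60(B+1))$. The *scales* are the numbers $\Delta=2^m/n\le\Delta^*$ with integer $m\ge0$. Choose $x$ uniformly among the multiples of $1/n$ in $[3/8,5/8]$. For any $v$ and any $\Delta\ge1/n$, the probability that $|x-v|\le\Delta$ is at most $15\Delta$.

Call a scale *rough* if some $v$ with $|x-v|\le\Delta$ has $Z_v>\Delta/16$, and *smooth* otherwise. The expected number of rough scales is at most $\sum_v480Z_v\le1440k$. The probability of a spoiled block within $\Delta^*$ of $x$ is at most $1/4$. We can thus fix an $x$ with no such block and with $R\le3000k$ rough scales.

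If all scales are rough, then $n=O(2^R(B+1))$ and we are done. Otherwise, take a cut $t$ with $q_1(t)=x$, and positive weights of sum 1 for which it is optimal.

*One smooth scale.* Let $\Delta$ be smooth, and consider the window of cuts with $|q_1-x|\le\Delta$. Let $U=U_\Delta$ be the set of classes whose fraction changes in the window. By (3), these satisfy $|q_i-q_1|\le\Delta/16$ throughout it.

Let $\mu=\mu_\Delta<1$ be the weight of the other classes, and $z$ their constant weighted mean. Let $y(s)$ be the weighted mean over $U$. It lies in $[1/4,3/4]$. Within the window,

$$I(s)=\Psi(y(s))+J(s),\qquad J(s)=\sum_{i\in U}w_iD(q_i(s)\|y(s))\ge0,$$

where $\Psi(y)=h(r)-(1-\mu)h(y)+\text{const}$ and $r=(1-\mu)y+\mu z$.

Put $A=z(1-z)+(1-\mu)(y-z)^2$. Then $A\ge(1-\mu)/16$, and

$$r(1-r)=(1-\mu)y(1-y)+\mu A\le5A.$$

It follows that

$$\Psi''(y)=\frac{\mu(1-\mu)A}{y(1-y)\,r(1-r)}\ge\frac45\,\mu(1-\mu).$$

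Inside the window, $y$ moves at least $\Delta/2$ in each direction from $y(t)$. Optimality of $t$ therefore requires

$$J(t)\ge\mu(1-\mu)\Delta^2/10.\tag{4}$$

By (1) and (2), $J(t)\le\frac{16}3\sum_Uw_i(q_i(t)-c)^2$ for every $c\in[1/4,3/4]$. Taking $c=x$ gives $J(t)\le(1-\mu)\Delta^2/48$, so $\mu<1/4$.

*Combining the scales.* Let $b$ be the heaviest class in $U$ at the smallest smooth scale. Then $w_b\ge1/(2k)$. The sets $U_\Delta$ grow with $\Delta$, so all the later ones contain $b$. Define

$$V_\Delta=\sum_{i\in U_\Delta}w_i(q_i(t)-q_b(t))^2,$$

and let $V$ be the same sum over all classes. Taking $c=q_b(t)$, we obtain $\mu_\Delta\Delta^2\le72V_\Delta$ from (4).

Let $\Delta<\Delta'$ be successive smooth scales, with $\rho$ rough scales between them. If $\rho=0$, a class that keeps pace at scale $\Delta'$ must also move in the smaller window, so $V_{\Delta'}=V_\Delta$. If $\rho\ge1$, then

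$$V_{\Delta'}\le V_\Delta+\mu_\Delta(\Delta'/8)^2\le(1+4.5\cdot4^\rho)V_\Delta\le20^\rho V_\Delta.$$

If $\rho$ rough scales precede the first smooth scale, its $V_\Delta$ is at most $4^\rho(1-w_b)/n^2$. If $\rho$ rough scales follow the last smooth scale, then $V\le V_\Delta+\mu_\Delta=O(4^\rho(B+1)^2)V_\Delta$ there. Altogether,

$$I(t)\le\tfrac{16}3V=O\!\left(20^R(B+1)^2\,\frac{1-w_b}{n^2}\right).\tag{5}$$

*The end cut.* By (2), $I(s)$ is at least the weighted variance of the numbers $\sqrt{q_i(s)}$. Hence

$$I(s)\ge w_b\sum_{i\ne b}w_i\left(\sqrt{q_i(s)}-\sqrt{q_b(s)}\right)^2.$$

Apply this just before and just after the first example of class $b$. Between these positions $\sqrt{q_b}$ changes by $n_b^{-1/2}$, and no other fraction changes. One of the two gains is therefore at least

$$\frac{w_b(1-w_b)}{4n_b}\ge\frac{1-w_b}{8kn}.$$

Comparison with (5) gives $n=O(k\,20^R(B+1)^2)$. Since $N\le kn$ and $R\le3000k$, the theorem follows. □

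## 5. Logarithmically many classes can make every cut indispensable

**Theorem 2.** *For every $N\ge2$ there is a training set with $N$ distinct-valued examples and $O(\log N)$ classes in which all $N-1$ cuts are indispensable.*

The proof occupies this section. One heavily weighted class will act as a clock. Against this clock, each other class contributes a sawtooth to the gain. We combine sawteeth of different periods so that their sum peaks at the desired cut.

### 5.1. The training set

Let $K$ and $Q$ be large constant powers of two, and let $L\ge1$. Each class has tile length $\delta=2^{-j}$ for some $0\le j\le L$, and hence has $2^j$ examples. Each example is assigned a *site* in its tile.

We sort the examples by site. At a common site $p$, the order is:

1. examples whose tile ends at $p$, shorter tiles first;
2. examples whose tile has $p$ in its interior, in any order;
3. examples whose tile begins at $p$, longer tiles first.

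The attribute value of an example is its rank in this order.

Let $\mathcal G$ consist of the multiples of $2^{-j}/Q$ in $[2^{-j-1},2^{-j}]$, for $1\le j\le L$, together with their images under $p\mapsto1-p$. There are four kinds of class.

- **Regular classes** $(\delta,i)$, for every tile length $\delta$ and $0\le i\le K$. Each site lies at distance $i\delta/K$ from the left end of its tile. A site that would equal 0 or 1 is moved to the center of its tile.
- **Markers** $p^-$ and $p^+$, for $p\in\mathcal G$. The class $p^-$ has the tile length with $\delta/2\le p<\delta$. Its first site is $p$, and its other sites are tile centers. The class $p^+$ is the mirror image of $(1-p)^-$.
- **End classes** $\alpha$ and $\omega$, with one example each, at sites 0 and 1.
- **Fillers**, whose sites are all tile centers.

The first three kinds comprise $O(L)$ classes and $\Theta(2^L)$ examples. Take the largest $L$ for which they have at most $N$ examples, and reach exactly $N$ with $O(L)$ fillers. For the finitely many smaller $N$, use $N$ different classes.

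We record three properties. Call a fraction of a class *compatible with $v$* if it counts all examples of that class with site below $v$ and none with site above $v$.

**(P1)** *The tiles of consecutive examples are nested, and the second tile begins at or before the site of the first example.*

The order never places a tile after one lying to its right. Also, each tile endpoint in $(0,1)$ is the center of a longer tile, and so is the site of a regular example with that longer tile. If either assertion failed, such an example would lie between the two given ones.

**(P2)** *Suppose class $e$ has tile length $d$, and class $i$ has longer tiles and all its sites at multiples of $d$. Then $q_i(s)$ is compatible with $q_e(s)$ at every cut $s$.*

This follows from the order at common sites.

**(P3)** *If a fraction $q$ of $p^-$ is compatible with $v$, then*

$$D(q\|v)\le-\log(1-\min(v,p)).$$

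*The value $-\log(1-p)$ can be attained only when $(q,v)$ is $(0,p)$ or $(1,1-p)$. For $p^+$, the corresponding bound is $-\log\max(v,p)$.*

If $q=0$, then $v\le p$ and the bound is an equality. Otherwise $v\ge p$ and $|q-v|\le\delta/2$. In the integral in (2) we then have $z(1-z)\ge\zeta(1-\zeta)$, where $\zeta=|z-q|$. Thus $D(q\|v)\le-\log(1-\delta/2)\le-\log(1-p)$. Equality requires $q=1$ and $v=1-p$.

### 5.2. A reduction and two easy cases

Fix a cut $t$. Let examples $t$ and $t+1$ have classes $e$ and $f$, and tiles $E$ and $F$. By (P1) and the mirror symmetry of the construction, we may assume $F\subseteq E$. Write $E=[x-d,x]$, so that $q_e(t)=x$.

We work with nonnegative weights, since a unique optimum survives when the zero weights are made slightly positive. The *state* of a cut is its list of fractions for the weighted classes. By differentiation, adding weight $\varepsilon$ to class $i$ raises the gain by $\varepsilon D(q_i\|r)+o(\varepsilon)$, provided $0<r<1$.

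It suffices to find weights with $w_e>0$ such that:

(a) the optimal cuts are exactly those with the state of $t$;

(b) their mean $r\in(0,1)$ satisfies $D(q_f(t)\|r)>D(x\|r)$;

(c) either $x=1$, or some weighted example after the cut has site $x$ and a tile that does not begin at $x$.

Indeed, any other optimal cut $s$ then lies after $t$, and (c) gives $q_f(t)<q_f(s)\le x$. By (b) and the convexity of $D(\cdot\|r)$, a small additional weight on $f$ leaves $t$ as the only optimum.

*Case $x=1$.* Give $e$ a large weight and $\omega$ weight 1. The optimal cuts are those that separate these two classes completely, and $r$ is close to 1.

*Case $x\in\mathcal G$.* Give $e$ weight $W$ and $x^-$ weight 1. As $W\to\infty$, the gain tends to $D(q_{x^-}\|q_e)$. By (P2) and (P3), only the states $(0,x)$ and $(1,1-x)$ can be optimal for large $W$. They have equal gains by symmetry. The second, if it occurs, comes later and has a larger mean, so a small weight on $\alpha$ eliminates it. The mean can be made arbitrarily close to $x$, and (a)–(c) hold.

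### 5.3. The remaining case

Suppose $x<1$ and $x\notin\mathcal G$. Choose $j$ with $2^{-j-1}<\min(x,1-x)\le2^{-j}$, and put

$$u=x(1-x),\qquad\delta_0=\eta\,2^{-j},\qquad\gamma=2^{-j}/Q.$$

The absolute constants $K,\eta,C_1,M,Q$ will be fixed in that order. Here $\eta$ is a small power of two, and the others are large. In particular we take $\gamma\le\delta_0/(2K)$. Since $x$ is not a multiple of $\gamma$, we have $d<\gamma$.

Let $b$ be the regular class $(d,K)$. It is the only class with tile $E$ and site $x$. If $e=b$, the order at common sites would leave no possible next example with $F\subseteq E$. Hence $e\ne b$, and the site of example $t$ is at most $x-d/K$. By (P1),

$$x-d\le q_f(t)\le x-d/K.\tag{6}$$

*The weights.* For each power of two $\delta\in[d,\delta_0]$, let $E_\delta$ be the tile of length $\delta$ containing $E$. Set $\sigma_\delta=+1$ or $-1$ according as $E$ lies in its right or left half, and set $\sigma_d=+1$.

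Take the dyadic interval of length $\max(\delta/K,d)$ containing $E$, and take its endpoint on side $\sigma_\delta$. Let $c_\delta$ be the regular class whose example with tile $E_\delta$ has this site. Thus $c_d=b$. Let $\ell_\delta$ be the distance from $x$ to the site.

At cut $t$, the fraction of $c_\delta$ is the end of $E_\delta$ on side $-\sigma_\delta$. Write it as $x-\sigma_\delta\lambda_\delta$. Then

$$\delta/2\le\lambda_\delta\le\delta,\qquad\ell_\delta\le\delta/2,\qquad\lambda_\delta+\ell_\delta\ge\delta/2+\delta/K.\tag{7}$$

Call $\delta\ge2d$ a *turn* if $\sigma_\delta\ne\sigma_{\delta/2}$. One *unit* of weight on $c_\delta$ means $u/\lambda_\delta$. Let $p_1<x<p_2$ be the neighboring multiples of $\gamma$, both of which lie in $\mathcal G$. We assign, cumulatively:

- 8 units to $c_\delta$ and 10 units to $c_{\delta/2}$, for every turn $\delta$;
- one unit to $c_{\delta_0}$ and $80K$ units to $b$;
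- weight $C_1u/d$ to $e$;
- weight $Mx$ to $p_1^+$ and weight $M(1-x)$ to $p_2^-$.

Each unit on $c_\delta$ contributes $-\sigma_\delta u$ to $\sum w_i(q_i(t)-x)$. The two markers have fractions 1 and 0, so their contributions cancel. The sum therefore telescopes to $-(80K+1)u$. Hence

$$|r(t)-x|\le81Kd/C_1,\qquad wD(r(t)\|x)\le(81K)^2d/C_1.$$

For large $C_1$, condition (b) follows from (2) and (6), and the second quantity is at most $d/16$. Class $b$ supplies (c).

To prove (a), take a cut $s$ whose state differs from that of $t$. Let $v$ be the point of $[d,1-d]$ nearest to $q_e(s)$, and put $y=|v-x|$. By (1), it is enough to show that

$$\sum_iw_i\bigl[D(q_i(s)\|v)-D(q_i(t)\|x)\bigr]\le-d/8.\tag{8}$$

By (P2), all weighted classes other than $e$ and $b$ have fractions compatible with $v$. Also $|q_b(s)-v|\le d$.

*The markers.* By (P3), their contribution to (8) is at most

$$M\bigl[-x\log\max(v,p_1)-(1-x)\log(1-\min(v,p_2))-h(x)\bigr].$$

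The bracket equals $D(x\|v)$ on $[p_1,p_2]$. It equals $D(x\|p_2)-x\log(v/p_2)$ for $v>p_2$, and has the mirror form for $v<p_1$. The contribution is therefore at most

$$O(M/Q)\min(y,\gamma)-\tfrac M3\min\bigl((y-\gamma)_+,\,u\bigr).\tag{9}$$

We shall take $Q$ so large that the coefficient $O(M/Q)$ is at most $1/8$.

*Distant cuts: $y>\delta_0/K$.* Put $\bar v=\min(v,1-v)\ge d$. No site of $c_\delta$ is closer than $\delta/K$ to 0 or 1, so its fraction is within $\min(\delta,K\bar v)$ of $v$. By (2), the regular classes $c_\delta$ contribute at most

$$O(Ku)\sum_\delta\frac{\min(\delta,K\bar v)^2}{\delta\bar v}=O(K^2u).$$

Class $e$ contributes at most $(C_1u/d)D(0\|d)\le2C_1u$. The negative term of (9) has magnitude at least $M\eta u/(6K)$. For large $M$ the total is at most $-u$, which proves (8).

*Nearby cuts: $y\le\delta_0/K$.* Now $v=q_e(s)$, so $e$ contributes nothing. The fraction $q_b(s)$ is $v-d$ or $v$. Put $\chi=0$ in the first case and $\chi=1$ in the second. Class $b$ comes first among the weighted classes at site $v$. Since the state differs from that of $t$, we have $y+d\chi\ge d$.

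Fix $\delta$ and omit the subscripts on $\sigma,\lambda,\ell$. Let $q$ and $q_0$ be the fractions of $c_\delta$ at $s$ and $t$, and put

$$z=\sigma(v-x)-\sigma(q-q_0).$$

The sites of $c_\delta$ are periodic near $x$, so compatibility gives $\ell-\delta\le z\le\ell$. By the integral in (2), one unit contributes

$$g_\delta=z+\frac{z^2}{2\lambda}+O\!\left(\frac{\delta(\delta+y)}u\right).\tag{10}$$

We claim that

$$g_\delta\le z+z^2/\delta+O(K\delta y/u).\tag{11}$$

This is immediate if $y\ge\delta/(2K)$. If $q=q_0$, we integrate only from $x$ to $v$, and the error in (10) improves to $O(\delta y/u)$. In the remaining case, $\ell\le y<\delta/(2K)$ and $z=y-\delta$. Then (7) gives $2\lambda-\delta\ge\delta/K$, so $z^2/\delta-z^2/(2\lambda)\ge\delta/(8K)$. This absorbs the error when $\eta$ is small, proving (11).

If $\delta\ge Kd$, then $z\le\ell\le\delta/K$. If $\delta<Kd$, then $z>0$ is possible only when $\sigma=-1$ and $z=d$. In that event an example of $c_\delta$ at site $v$ has been counted, so $\chi=1$. We then replace $z$ by $z-\delta$, which lowers $z+z^2/\delta$ by $2d$.

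Let $\Gamma_\delta=z+z^2/\delta$ after this replacement. We now have $-\delta\le z\le\min(\ell,\delta/K)$ and $z\equiv\sigma(v-x)\pmod\delta$. Therefore:

(i) $\Gamma_\delta\le2\delta/K$ always.

(ii) If $0<y\le\delta/2$, then $\Gamma_\delta=\pm y+y^2/\delta$. The plus sign requires that $v$ lie on side $\sigma_\delta$ of $x$ and that $y\le\min(\ell_\delta,\delta/K)$.

Apart from the $80K$ extra units on $b$, the units produce the combination $8\Sigma_1+\Sigma_2$, where

$$\Sigma_1=\sum_{\text{turns }\delta}(\Gamma_\delta+\Gamma_{\delta/2}),\qquad\Sigma_2=\Gamma_{\delta_0}+2\sum_{\text{turns }\delta}\Gamma_{\delta/2}.$$

Both sums vanish if $y=0$. Suppose $y>0$, and call a turn *critical* if $2y\le\delta<Ky$.

In $\Sigma_1$, a turn $\delta\ge Ky$ has at most one plus sign and contributes at most $3y^2/\delta$. A turn $\delta<2y$ contributes at most $3\delta/K$. For a critical turn, $\Gamma_\delta\le-y/2$, while $\Gamma_{\delta/2}$ is nonpositive if $\delta\ge4y$ and at most $4y/K$ otherwise. Thus $\Sigma_1\le O(y/K)$ always, and $\Sigma_1\le-y/2+O(y/K)$ if a critical turn exists.

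In $\Sigma_2$, the terms with index below $2y$ total at most $O(y/K)$. For the others, use $\Gamma_\delta\le\sigma_\delta(v-x)+y^2/\delta$. Their signs alternate, and their coefficients are $1,2,2,\dots$. The linear parts therefore sum to $\sigma_{\delta_1}(v-x)$, where $\delta_1$ is the smallest of these indices. In particular, $\Sigma_2\le3y+O(y/K)$.

If there is no critical turn, then $\delta_1\ge Ky/2$, and the quadratic parts total $O(y/K)$. We claim that $\Sigma_2\le-y+O(y/K)$. This is clear unless $v$ lies on side $\sigma_{\delta_1}$. In that case, note that $\sigma_\delta$ is constant from $\delta_1$ down to the power of two in $[y,2y)$. Hence $x$ is at distance less than $y$ from the end of $E_{\delta_1}$ on that side, and $\ell_{\delta_1}<y$. By (ii), $\Gamma_{\delta_1}$ takes the minus sign. This lowers the estimate by at least $2y$ and proves the claim.

In both situations, $8\Sigma_1+\Sigma_2\le-y+O(y/K)$. Fix $K$ so that this is at most $-y/2$.

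Each class has at most 18 units in this combination, so the replacements cost at most $36Kd\chi$. By (10), the extra units on $b$ contribute $-40Kd\chi$ plus an error. All errors together are $O(K\eta)(y+d\chi)$. For small $\eta$, the classes $c_\delta$ therefore contribute at most $-(y+d\chi)/4$. Adding (9) gives at most $-(y+d\chi)/8\le-d/8$.

This proves (8), and with it Theorem 2. □

**Corollary 1.** *The least number of classes for which all cuts of some set of $N$ distinct-valued examples are indispensable is $\Theta(\log N)$.*

**Proof.** Combine Theorem 2 with Theorem 1 for $B=0$. □

## 6. Concavity alone gives a different answer

Suppose now that entropy may be replaced by any concave impurity function $\varphi$ of the class distribution.

**Theorem 3.** *For all large $N$, there is a training set with at least $N$ distinct-valued examples and at most $(1+o(1))\log\log N/\log\log\log N$ classes in which every cut is the unique optimum for some concave impurity.*

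On these sets, no rule valid for all concave impurities discards anything. Yet Theorem 1 shows that at least $N^{1/2-o(1)}$ of their cuts are redundant for entropy.

The construction uses a counter that still increases when some of its digits are read one step early.

**Lemma 2.** *Let $\rho\ge1$ and $W\ge P\ge3$ be integers. There are vectors $y(i)\in\{0,\dots,2\rho P\}^\rho$, for $0\le i\le P^\rho-2\rho$, such that for every $\tau\in\{0,1\}^\rho$ the sum $\sum_{l=0}^{\rho-1}W^ly_l(i+\tau_l)$ is strictly increasing on $0\le i<P^\rho-2\rho$.*

**Proof:** Let $y_l(i)$ be the sum of the $l$th base-$P$ digits of $i+\rho-l,\dots,i+\rho+l$. The increment of $y_l(i+\tau_l)$ is determined by the interval

$$J_l=(i+\tau_l+\rho-l,\ i+\tau_l+\rho+l+1],$$

which contains $2l+1\le P^l$ integers. The increment is 0 if $J_l$ has no multiple of $P^l$. It is $1-P$ if $J_l$ has a multiple of $P^{l+1}$, and 1 otherwise.

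The increment for $l=0$ is nonzero, and $J_0\subseteq\dots\subseteq J_{\rho-1}\subseteq(0,P^\rho)$. The nonzero increment of highest index is therefore 1, and it outweighs all lower ones. □

**Proof of Theorem 3:** We first build a word whose prefix count vectors are all vertices of their convex hull.

Let $\rho\ge4$ be even. Put $P_j=3^{(\rho/2)^{j-1}}$ and $m_j=2\rho P_{j+1}$. For $j\ge1$ we have $m_j\le P_j^\rho-2\rho$, because $P_{j+1}\ge2\rho+1$. For $1\le j\le s$, let $y^{(j)}$ be the counter of Lemma 2 with base $P_j$ and $W=P_s$.

Run an odometer through all states $(d_0,\dots,d_s)$ with $0\le d_j\le m_j$, where $d_0$ changes fastest. Each step writes a *main* letter: $z_i$ if it raises $d_0$ to $i$, and $h_j$ if it raises $d_j$ with $j\ge1$. Writing $\#$ for letter counts, we have

$$d_j=\#h_j-m_j\sum_{j'>j}\#h_{j'}\quad(j\ge1),\qquad\mathbf 1[d_0\ge i]=\#z_i-\sum_j\#h_j.$$

When a step raises $d_{j-1}$ to $i$, with $1\le j\le s$, precede its main letter by one letter $a_l$ for each $l$ with $i>m_{j-1}-y^{(j)}_l(d_j)$. The word of main letters equals its reversal up to renaming the $z_i$. Insert blocks of letters $a'_l$ after the main letters in the mirror-image pattern, so that the whole word equals its reversal up to renaming.

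Put $Y^{(j)}_l(i)=\sum_{i'<i}y_l^{(j)}(i')$. On reaching a state, and up to a linear function of the main letter counts, $\#a_l$ equals

$$\sum_{j=1}^s\ \max_{\tau\in\{0,1\}}\Bigl[Y^{(j)}_l(d_j+\tau)+\tau(d_{j-1}-m_{j-1})\Bigr].$$

Fix a target state $d^*$, and let $\tau_{jl}$ attain these maxima there. By Lemma 2, $\sum_lW^lY^{(j)}_l(i+\tau_{jl})$ is strictly convex in $i$. It thus has a supporting line that touches it only at $d_j^*$. Also, $|d_0-d_0^*|$ is affine in the main letter counts.

Consequently, $\sum_lW^l\#a_l$ plus a suitable affine function of the main letter counts is zero on reaching $d^*$ and positive on reaching any other state. Letters $a'_l$ leave this function unchanged, and letters $a_l$ increase it. Its minimizers are therefore exactly the prefixes ending in the $a'$-block of state $d^*$, including both ends of that block.

The letters in a block are distinct, so these count vectors are affinely independent. Since they span a face, each is a vertex. Reversal gives the same conclusion for the $a$-blocks, and every prefix ends in a block of one of the two kinds.

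Now add new classes $\alpha$ and $\omega$ at the two ends. Given a cut, choose a linear form $\lambda$ that is uniquely maximized at its left count vector. Take $\lambda_\alpha$ so large that $\lambda$ is positive on all left count vectors, and choose $\lambda_\omega$ so that $\lambda$ vanishes on the total. The impurity

$$\varphi(p)=\sum_i|\lambda_i|p_i-|\lambda\cdot p|$$

is concave, nonnegative and zero on pure distributions. The size-weighted impurity of a cut is a constant minus twice the value of $\lambda$ on its left counts. The given cut is thus the unique optimum.

There are $s+8\rho+2$ classes and at least $3^{(\rho/2)^s}$ examples. With $\Lambda=\log\log N$, take $\rho=2\lceil\Lambda/\log^2\Lambda\rceil$ and $s=\lceil\Lambda/\log(\rho/2)\rceil$. □

## 7. Conclusion

For binary splits of distinct-valued examples, a training set in which every cut matters to class-weighted entropy requires $\Theta(\log N)$ classes. The lower bound depends on the form of the entropy function, since general concave impurities admit such sets with exponentially fewer classes.

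The results concern rules that are valid for all class weights. They do not bound the time needed to optimize one fixed weighting. Our constants are large, and we have determined neither the leading constant in Corollary 1 nor whether the square root dependence in Theorem 1 is best possible when $k$ grows with $N$.
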